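# Limits on Certifying Entanglement by Quantum Overlapping Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum overlapping tomography estimates all two-qubit reduced density matrices of $n$ qubits, to fixed additive accuracy, in a number of rounds polylogarithmic in $n$. We ask how many of these pairs an experiment can show to be entangled. For every $n$-qubit state, and with arbitrary collective measurements, $N$ copies certify at most $\mathcal O(n\sqrt N)$ pairs. For $27\le N\le n^2$, three Pauli settings attain this order on suitable states. Certifying a constant fraction of the pairs therefore takes order $n^2$ rounds even in the best case. The proof rests on a new monogamy inequality: the matrix of pairwise concurrences has operator norm bounded by an absolute constant. The total concurrence is thus $\mathcal O(n)$, which improves the Coffman–Kundu–Wootters bound $\mathcal O(n^{3/2})$ and matches the W state up to a large constant factor. The quadratic law is special to qubits. For fixed local dimension $d\ge3$ and fixed $k\ge2$, certifying a constant fraction of the $k$-site subsystems takes $\Omega(n)$ copies, and for some states $n^{1+o(1)}$ copies suffice.

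## I. Introduction

Experiments can now read out many qubits at once, each in its own basis. Cotler and Wilczek [1] showed that this gives access to all $k$-qubit reduced density matrices of an $n$-qubit state in $e^{\mathcal O(k)}\log^2 n$ rounds. They called the method quantum overlapping tomography (QOT), and proposed using it to characterize the entanglement of all half a million pairs among a thousand qubits. The number of rounds has since been reduced to $\mathcal O(\log n)$ [2, 3], which is optimal at fixed $k$ and fixed accuracy [4]. The number of settings has also been minimized [5], and the method has been demonstrated for qudits [6].

These results concern additive error. An estimate shows that a pair is entangled only if its error bars exclude every separable state. Could a better protocol, or a well-chosen state, deliver this for most pairs at a similar cost?

The obstacle is monogamy. Let $C_{ij}$ be the concurrence [7] of qubits $i$ and $j$. The Coffman–Kundu–Wootters (CKW) inequality, proved for all $n$ by Osborne and Verstraete, states that $\sum_jC_{ij}^2\le1$ [8, 9]. It gives $\sum_{i<j}C_{ij}=\mathcal O(n^{3/2})$, the best order we know of for general states, and it implies that certifying most pairs takes $\Omega(n)$ copies.

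More is known under symmetry. Koashi, Bužek and Imoto proved that $C_{ij}\le2/n$ when all pair marginals are identical, with equality for the W state [10]. Unequal concurrences were studied in [11]. Shi, Chen and Hu arrive at the W-state value $n-1$ as the general maximum of $\sum_{i<j}C_{ij}$, but leave the genuinely multipartite case as a conjecture [12, Conjecture 8]. The general problem does not reduce to the symmetric one by averaging over permutations, because mixing can destroy concurrence.

Here we prove the linear bound for all states, up to a constant factor and in a stronger spectral form. It raises the cost of certifying most pairs from $\Omega(n)$ to $\Omega(n^2)$ copies, which is tight. Qutrits escape this bound. Using the nearly complete Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [13], we construct states in which $n^{1+o(1)}$ rounds certify almost every pair, and we show that this exponent is optimal too.

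We first review certification and concurrence, and then prove the monogamy inequality. Next we apply it to pairs of qubits, and treat qudits and arbitrary $k$. We close with the thousand-qubit example and some open questions.

## II. Review of Entanglement Certification

Let $\rho$ be a state of $n$ sites and let $S$ be a set of sites. A state on $S$ is *separable* if it is a mixture of products of single-site states. We call $S$ **certifiable in $\rho$ with $N$ copies** if some two-outcome measurement on $N$ copies

- accepts $\rho^{\otimes N}$ with probability at least $2/3$, and
- accepts $\rho'^{\otimes N}$ with probability at most $1/3$ for every $n$-site state $\rho'$ whose marginal $\rho'_S$ is separable.

The measurement may be entangled across sites and copies, and it may depend on $\rho$ and $S$. Each $S$ may even use its own fresh copies. Lower bounds in this model therefore apply to every version of QOT, adaptive or not.

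For two qubits, the concurrence controls this task. Wootters [7] showed that a state of concurrence $C$ is a mixture of pure states of concurrence $C$. Each of these has squared overlap $(1+\sqrt{1-C^2})/2\ge1-C^2/2$ with some product state. By joint concavity of the root fidelity, the mixture has squared fidelity at least $1-C^2/2$ with a separable state (see [14]).

By Uhlmann's theorem, this separable state extends to an $n$-qubit state $\rho'$ having the same fidelity with $\rho$. The trace distance between $\rho^{\otimes N}$ and $\rho'^{\otimes N}$ is then at most $\sqrt{NC^2/2}$. A certifiable pair must therefore satisfy
$$C_{ij}\ge\sqrt{2/(9N)}. \tag{1}$$

We also need the known description of concurrence by witnesses [15, 16]. Let $F$ be the swap operator, and define
$$\mathcal W=\{(M_1\otimes M_2)\,F\,(M_1\otimes M_2)^\dagger:\ |\det M_1|=|\det M_2|=1\}.$$
Every $W\in\mathcal W$ is nonnegative on product states. Its partial transpose is $|\phi\rangle\langle\phi|$, where the two Schmidt coefficients of $\phi$ have product 1. So, in suitable local orthonormal bases,
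$$W=\kappa|00\rangle\langle00|+\kappa^{-1}|11\rangle\langle11|+|01\rangle\langle10|+|10\rangle\langle01|,\qquad\kappa>0. \tag{2}$$

Local filters of unit determinant bring any full-rank two-qubit state to an unnormalized Bell-diagonal form. They preserve the concurrence, extended homogeneously to unnormalized states [15]. For an entangled Bell-diagonal operator with its largest weight on the singlet, the concurrence is minus the expectation of $F$. Hence, for every full-rank entangled two-qubit state,
$$C(\rho)=-\operatorname{tr}(W\rho)\quad\text{for some }W\in\mathcal W. \tag{3}$$
The parameter $\kappa$ can be arbitrarily large, so our estimates must not depend on it.

## III. Monogamy Argument

**Theorem 1.** *For every state of $n$ qubits, the symmetric matrix $\mathbf C=(C_{ij})$, with zero diagonal, has operator norm*
$$\|\mathbf C\|\le1500.$$
*In particular, $\sum_{i<j}C_{ij}\le750\,n$.*

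The CKW inequality bounds the length of each row of $\mathbf C$, and gives $\|\mathbf C\|\le\sqrt{n-1}$. A single row can indeed sum to $\sqrt{n-1}$, so the proof must use both ends of each pair.

We measure the mixedness of a qubit with Bloch vector $b$ by
$$s=2\sqrt{\det\rho}=\sqrt{1-|b|^2}.$$
A product of two mixed qubits lies inside the separable set by a margin proportional to $s_As_B$. An entangled pair must be correlated enough to overcome this margin, and then measuring either qubit purifies the other. We will play this purification against the margin. The link between entanglement and purification by measurement goes back to [9, 17], and conditioning on measured sites is a standard tool in product-state approximation [18].

To **probe** a qubit, fix orthonormal axes $e_1,e_2,e_3$ with $e_3$ parallel to its Bloch vector. Measure along one of the three, chosen uniformly at random, record the axis and the outcome, and discard the qubit. This operation depends only on the state of the probed qubit.

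**Step 1: One pair.** Let $\rho$ be a state of qubits $A$ and $B$. Probe $B$, and let $s_A'$ be the mixedness of the conditional state of $A$. Define $D$ by $\mathbb E s_A'=(1-D)s_A$, with $D=0$ if $s_A=0$. We claim that $D\ge0$ and that
$$s_As_B-2\operatorname{tr}(W\rho)\le16\,s_A\sqrt D\qquad\text{for all }W\in\mathcal W. \tag{4}$$

If $s_A=0$, then $\rho$ is a product state and (4) holds. Otherwise put $\hat\rho=\rho_A^{-1/2}\rho\,\rho_A^{-1/2}$. Absorbing the filter into the witness gives
$$2\operatorname{tr}(W\rho)=s_A\operatorname{tr}(\hat W\hat\rho)$$
for some $\hat W\in\mathcal W$. Since $\operatorname{tr}_B\hat\rho=\mathbf 1$, we can write
$$\hat\rho=\tfrac12\Big[\mathbf 1\otimes(\mathbf 1+b_0\cdot\sigma)+\sum_{\mu,\nu=1}^3T_{\nu\mu}\,\sigma^\mu\otimes\sigma^\nu\Big].$$
For $|u|\le1$, the operator $\operatorname{tr}_A[\frac12(\mathbf 1+u\cdot\sigma)\hat\rho]$ is a state with Bloch vector $b_0+Tu$. These vectors form an ellipsoid $\mathcal E$ inside the unit ball. Taking $u$ to be the Bloch vector of $\rho_A$ shows that $\mathcal E$ contains the Bloch vector $b$ of $\rho_B$.

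We first show that $\mathcal E$ is small when $D$ is small. Measuring $B$ along $e_\nu$ leaves $A$ in the unnormalized states $\rho_A^{1/2}X\rho_A^{1/2}$ and $\rho_A^{1/2}(\mathbf 1-X)\rho_A^{1/2}$, where
$$X=\tfrac12\big[(1+e_\nu\cdot b_0)\mathbf 1+(T^{\mathsf T}e_\nu)\cdot\sigma\big].$$
Write the eigenvalues of $X$ as $\cos^2\alpha_\nu$ and $\cos^2\alpha_\nu'$, with $0\le\alpha_\nu\le\alpha'_\nu\le\pi/2$. The projection of $\mathcal E$ onto $e_\nu$ is then the interval $[\cos2\alpha'_\nu,\cos2\alpha_\nu]$. The expected mixedness of $A$ after this measurement is
$$s_A\Big(\sqrt{\det X}+\sqrt{\det(\mathbf 1-X)}\Big)=s_A\cos(\alpha'_\nu-\alpha_\nu).$$
Put $t_\nu=\sin(\alpha'_\nu-\alpha_\nu)$ and $t=(t_1^2+t_2^2+t_3^2)^{1/2}$. We have $1-\cos\theta\ge\frac12\sin^2\theta$, and $|T^{\mathsf T}e_\nu|=\sin(\alpha_\nu+\alpha'_\nu)\,t_\nu\le t_\nu$. Therefore
$$D\ge t^2/6,\qquad\|T\|_F\le t, \tag{5}$$
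where $\|\cdot\|_F$ is the Frobenius norm.

Next, every point $b'\in\mathcal E$ is nearly as mixed as $b$. Use coordinates along $e_1,e_2,e_3$. Since $b_1=b_2=0$, we have $|b'_\nu|\le2t_\nu$ for $\nu=1,2$. Write $b_3=\cos2\gamma$ and $b_3'=\cos2\gamma'$, with $\gamma,\gamma'\in[\alpha_3,\alpha_3']$. Then $s_B=\sin2\gamma$ and $|\sin2\gamma'-\sin2\gamma|\le2t_3$. It follows that
$$\sqrt{1-|b'|^2}\ \ge\ \sin2\gamma'-2\sqrt{t_1^2+t_2^2}\ \ge\ s_B-2\sqrt2\,t. \tag{6}$$

Now write $\hat W$ in the form (2). Its two off-diagonal terms sum to $\frac12(\sigma^x\otimes\sigma^x+\sigma^y\otimes\sigma^y)$ in those bases. Their contribution to $\operatorname{tr}(\hat W\hat\rho)$ is a sum of two entries of $T$ in rotated frames, so it is at least $-\sqrt2\,t$.

For the diagonal terms, let $u$ and $v$ be the Bloch vectors of the basis states $|0\rangle_A$ and $|0\rangle_B$. Put $y=v\cdot b_0$, $\tau=v\cdot Tu$ and $z=|y|+|\tau|\le1$. These terms contribute
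$$\kappa\,\frac{1+y+\tau}{2}+\kappa^{-1}\,\frac{1-y+\tau}{2}\ \ge\ \sqrt{(1+\tau)^2-y^2}.$$
Since $|\tau|\le t$,
$$(1+\tau)^2-y^2\ \ge\ (1-z)(1+z-2|\tau|)\ \ge\ (1-z^2)(1-2t).$$
The diagonal contribution is thus at least $\sqrt{1-z^2}-2t$, a bound which is trivial when $2t>1$. Moreover, $z\le|b'|$ for one of the two points $b'=b_0\pm Tu$ of $\mathcal E$. By (5) and (6),
$$\operatorname{tr}(\hat W\hat\rho)\ \ge\ s_B-(2+3\sqrt2)\,t\ \ge\ s_B-16\sqrt D.$$
This proves (4).

**Step 2: Summing over pairs.** By continuity we may assume that the $n$-qubit state has full rank. Since $\mathbf C$ has nonnegative entries, there is a unit vector $x$ with nonnegative entries and $x^{\mathsf T}\mathbf Cx=\|\mathbf C\|$. For each entangled pair, choose $W_{ij}$ as in (3) and set $w_{ij}=x_ix_j$. Set $w_{ij}=0$ for all other pairs and for $i=j$.

From now on $x$, $w$ and the witnesses are fixed, and we allow the state to vary. A *configuration* is a subset $V\subseteq[n]$ together with any state of the qubits in $V$. In a configuration, let $D_{ij}$ be the quantity $D$ of Step 1 for qubit $i$ when $j$ is probed. With all indices running over $V$, define
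$$q_i=s_i\sum_jw_{ij}s_j,\qquad D_i=\sum_{j\ne i}D_{ij},$$
$$\Lambda=-\sum_{i\ne j}w_{ij}\langle W_{ij}\rangle,\qquad\Psi=\sum_ix_i\sqrt{q_i},\qquad\Theta=\sum_ix_i\sqrt{q_i}\,D_i.$$
The sum defining $\Lambda$ is over ordered pairs, so the original state has $\Lambda=\|\mathbf C\|$.

Apply (4) from both ends of a pair and take the geometric mean of the two bounds. Using $w_{ij}\le x_ix_j$, we obtain
$$
\begin{aligned}
w_{ij}\big(s_is_j-2\langle W_{ij}\rangle\big)&\le16\,w_{ij}\sqrt{s_is_j}\,(D_{ij}D_{ji})^{1/4}\\
&\le8\sqrt{w_{ij}s_is_j}\,\Big(x_i\sqrt{D_{ij}}+x_j\sqrt{D_{ji}}\Big).
\end{aligned}
$$
Sum over ordered pairs and apply Cauchy–Schwarz, first in $j$ and then in $i$. This gives
$$\sum_iq_i+2\Lambda\ \le\ 16\sum_ix_i\sqrt{q_iD_i}\ \le\ 16\sqrt{\Psi\Theta}.$$
Also $\Psi^2\le\sum_iq_i$, because $x$ is a unit vector. Hence every configuration satisfies
$$\Psi^2+2\Lambda\le16\sqrt{\Psi\Theta}. \tag{7}$$

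**Step 3: The effect of a probe.** Probing $l\in V$ produces a random configuration on $V\setminus\{l\}$, with values $\Lambda^{(l)}$ and $\Psi^{(l)}$. The terms of $\Lambda$ not involving $l$ keep their expectations. Each term is lost for exactly two choices of $l$, so
$$\sum_{l\in V}\big(\Lambda-\mathbb E\Lambda^{(l)}\big)=2\Lambda. \tag{8}$$

For $i\ne l$, the new value of $q_i$ is $q_i'=s_i'\sum_{j\ne l}w_{ij}s_j'$. Cauchy–Schwarz and $\mathbb Es_j'\le s_j$ give
$$\mathbb E\sqrt{q_i'}\ \le\ \sqrt{(1-D_{il})\,q_i}\ \le\ (1-D_{il}/2)\sqrt{q_i}.$$
Dropping the term $i=l$ can only lower $\Psi$ further. Therefore
$$\sum_{l\in V}\big(\Psi-\mathbb E\Psi^{(l)}\big)\ge\Theta/2. \tag{9}$$

**Step 4: An extremal configuration.** Let $L\ge\|\mathbf C\|$ be the maximum of $\Lambda$ over all configurations, and assume $L>0$. Define the increasing concave function
$$\varphi(\Psi)=\frac L2\cdot\frac{\Psi}{\Psi+\sqrt L}.$$
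By compactness, some configuration maximizes $\Lambda-\varphi(\Psi)$. Since $0\le\varphi\le L/2$, this configuration has $L/2\le\Lambda\le L$. By (7), it also has $\Psi>0$.

No probe can increase $\Lambda-\varphi(\Psi)$ from this configuration. By concavity of $\varphi$, for every $l\in V$,
$$\Lambda-\mathbb E\Lambda^{(l)}\ \ge\ \varphi(\Psi)-\mathbb E\varphi(\Psi^{(l)})\ \ge\ \varphi'(\Psi)\big(\Psi-\mathbb E\Psi^{(l)}\big).$$
Sum over $l$, and use (8), (9) and $L\le2\Lambda$. We find
$$\Theta\ \le\ \frac{4\Lambda}{\varphi'(\Psi)}\ =\ \frac{8\Lambda(\Psi+\sqrt L)^2}{L^{3/2}}\ \le\ \frac{16\Lambda(\Psi^2+2\Lambda)}{L^{3/2}}.$$
Substituting this into the square of (7) gives
$$\Psi^2+2\Lambda\le4096\,\Psi\Lambda\,L^{-3/2}.$$
The left side is at least $2\sqrt{2\Lambda}\,\Psi$. Hence $L^{3/2}\le1024\sqrt{2\Lambda}\le1024\sqrt{2L}$, and so $L\le1024\sqrt2<1500$. Evaluating $\mathbf C$ on the all-ones vector gives the bound on the sum. This proves Theorem 1. ∎

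## IV. Certification for $k=2$

**Theorem 2.** *In any state of $n$ qubits, at most $1600\,n\sqrt N$ pairs are certifiable with $N$ copies. Conversely, for $27\le N\le n^2$ there is a state in which $\Omega(n\sqrt N)$ pairs are certifiable from the same $N$ rounds of Pauli measurements, using three settings.*

The upper bound follows from (1) and Theorem 1, since $750\sqrt{9/2}<1600$.

For the converse, let $m$ be the largest even integer with $27(m-1)^2\le N$. Form $\lfloor n/m\rfloor$ blocks of $m$ qubits, and prepare each block in the Dicke state with $m/2$ excitations. The procedure is as follows.

**Step 1:** Measure all qubits along $x$, then along $y$, then along $z$, repeating each setting $M=9(m-1)^2$ times. These are the first three settings of the protocol in [1].

**Step 2:** For each pair, use the sample means to estimate the expectation of
$$W=\tfrac12\big(\mathbf 1+\sigma^z\otimes\sigma^z-\sigma^x\otimes\sigma^x-\sigma^y\otimes\sigma^y\big).$$
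Accept the pair if the estimate is below $-1/(2(m-1))$.

Separable states have $\langle W\rangle\ge0$. A pair within a block lies in the symmetric subspace, where $\sum_\mu\sigma^\mu\otimes\sigma^\mu=\mathbf 1$. Since the block has zero total $z$-spin, such a pair has
$$\langle W\rangle=\langle\sigma^z\otimes\sigma^z\rangle=-\frac1{m-1}.$$
The estimate has variance at most $3/(4M)$. By Chebyshev's inequality, each kind of error has probability at most $1/3$. All $\lfloor n/m\rfloor\binom m2=\Omega(n\sqrt N)$ pairs within blocks are therefore certifiable. ∎

Taking a single block, with $n$ even, certifies every pair with $\mathcal O(n^2)$ copies. By Hoeffding's inequality, a further factor $\mathcal O(\log n)$ makes all the tests succeed simultaneously.

## V. Certification for Qudits and Arbitrary $k$

The estimation protocols of QOT have the same dependence on $n$ in every local dimension. Certification does not.

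**Theorem 3.** *Consider $n$ sites of dimension $d\ge2$, and let $2\le k\le n$.*

*(a) In any state, the fraction of $k$-site subsystems certifiable with $N$ copies is at most $108\,d^8k^4N/n$.*

*(b) Let $d\ge3$ and $\gamma>0$. There is a $\delta>0$ such that, for all large $n$, some state has a fraction $1-\mathcal O(n^{-\delta})$ of its $k$-site subsystems certifiable with $n^{1+\gamma}$ copies. Three product measurement settings suffice.*

For (a), we use the robustness of entanglement [19]. This is the least $R\ge0$ such that $(\rho_S+R\,\tau)/(1+R)$ is separable for some separable state $\tau$. In the Appendix we show that, for a uniformly random $k$-subset $S$,
$$\mathbb E_S\,R(\rho_S)\le36\,d^8k^4/n\qquad\text{whenever }n\ge36\,d^8k^4. \tag{10}$$
Mixing $\rho$ with an extension of $\tau$ makes the marginal on $S$ separable, and moves $\rho^{\otimes N}$ by at most $NR$ in trace distance. A certifiable $S$ thus has $R(\rho_S)\ge1/(3N)$. Markov's inequality now gives (a), which is trivial for smaller $n$.

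De Finetti theorems give the rate $1/n$ in trace distance for permutation-invariant states [20, 21]. We need (10) because our states have no symmetry. For such states the conditioning method of [18] gives the rate $n^{-1/2}$.

For (b), recall that a matching in a graph is *induced* if no other edge of the graph joins two of its vertices. We use the following theorem of Alon, Moitra and Sudakov [13, Theorem 2.6]:

> For every $\gamma>0$ there is a $\delta>0$ such that, for all large $n$, some graph on $n$ vertices misses at most $n^{2-\delta}$ edges and has its edge set partitioned into $t\le n^{1+\gamma}/10$ induced matchings.

Their construction gives a geometric progression of sizes. The other values of $n$ follow by passing to induced subgraphs and adjusting $\gamma$ and $\delta$.

**Step 1:** Choose one of the $t$ matchings uniformly at random. Put the singlet $(|12\rangle-|21\rangle)/\sqrt2$ on each of its edges, and $|0\rangle$ on every other site. Let $\rho$ be the resulting mixed state.

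**Step 2:** In each round, pick $\mu\in\{x,y,z\}$ uniformly at random. Measure every site in the basis consisting of the eigenvectors of $\sigma^\mu$ on $\operatorname{span}\{|1\rangle,|2\rangle\}$ and the remaining levels. Run $10t$ rounds.

**Step 3:** For a given pair, call a round a *coincidence* if both sites are found in $\operatorname{span}\{|1\rangle,|2\rangle\}$. Accept the pair if there are at least three coincidences and the two spins are opposite in each of the first three.

Suppose that a pair is separable. The probability of a coincidence does not depend on $\mu$, and conditioning on one gives a separable two-qubit state. The spins are then opposite with probability
$$\tfrac12\Big(1-\tfrac13\sum_\mu\langle\sigma^\mu\otimes\sigma^\mu\rangle\Big)\le\tfrac23.$$
Such a pair is accepted with probability at most $8/27<1/3$.

Now consider an edge of the graph in the state $\rho$. Because the matchings are induced, the only matching that covers both endpoints is the one containing the edge. Coincidences therefore occur with probability $1/t$, and they always give opposite spins. Their number has mean 10 and variance at most 10, so the pair is accepted with probability at least $1-10/64$.

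Thus all but $n^{2-\delta}$ pairs are certifiable. Every $k$-subset that contains a certifiable pair is itself certifiable, which proves (b). ∎

The third level is what lets the two sites announce that they are entangled with each other in a particular round. Theorem 2 shows that no state of qubits can reproduce the resulting savings for pairs.

## VI. Experimental Prospects

We have not optimized the constant in Theorem 1. As it stands, the theorem improves on the CKW bound only above about two million qubits. For the example in [1], with $n=1024$ and accuracy $0.05$ in each Pauli expectation value, a simpler argument gives a concrete limit. It combines local filtering with the familiar monogamy of singlets (see, for instance, [22]).

Let $\nu_{ij}$ be the magnitude of the negative eigenvalue of the partial transpose of $\rho_{ij}$, or zero if there is none. Fix $i$. Writing the corresponding unit eigenvector as a $2\times2$ matrix gives
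$$\nu_{ij}=-\langle K_j^\dagger F_{ij}K_j\rangle$$
for an operator $K_j$ on qubit $j$ with $\|K_j\|\le1$. We take $K_j=0$ if $\nu_{ij}=0$.

Apply each $K_j$ as a probabilistic filter, and let $J$ be the set of qubits on which the filter succeeds. If $\vec S_J$ is their total spin, addition of angular momenta gives
$$\sum_{j\in J}F_{ij}=|J|/2+2\,\vec S_i\cdot\vec S_J\ge-1.$$
Averaging over $J$ yields
$$\sum_j\nu_{ij}\le1. \tag{11}$$

If $\nu_{ij}\le1/76$, then $0.95\,\rho_{ij}+0.05\cdot\mathbf 1/4$ has positive partial transpose and is therefore separable [23]. Its Pauli expectation values are all within $0.05$ of those of $\rho_{ij}$. By (11), whatever state is prepared, each qubit has at most 75 partners, out of 1023, for which the pair differs from every separable state by more than the stated accuracy. The CKW inequality, combined with $C\ge2\nu$, gives no restriction at these parameters.

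## VII. Summary and Discussion

At fixed additive accuracy, all pair marginals can be estimated in $\mathcal O(\log n)$ rounds. Showing that a constant fraction of them are entangled takes $\Omega(n^2)$ rounds for qubits and $\Omega(n)$ rounds in any fixed higher dimension. These bounds hold for every state and every measurement strategy, and both exponents are attained. In particular, $\mathcal O(\log^2n)$ rounds can certify at most $\mathcal O(n\log n)$ pairs of qubits.

Theorem 1 also applies outside tomography. On any finite graph of average degree $z$, it bounds the average concurrence across an edge by $1500/z$. The CKW inequality gives $1/\sqrt z$.

Two questions remain open. The first is the best constant in Theorem 1. W states show that it is at least 2, and our proof does not reach the conjectured maximum $n-1$ for the total concurrence. The second concerns subsystems of $k\ge3$ qubits. For fixed $k$, our results place the best-case cost of certifying most of them between order $n$ and order $n^2$.

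## Appendix: Robustness of a Typical Subsystem

Here we prove (10). Call a Hermitian operator a *normalized witness* if its expectation lies in $[0,1]$ on every product state. By convex duality, $R(\rho_S)$ is the maximum of $-\operatorname{tr}(W\rho_S)$ over normalized witnesses $W$ [16].

Consider a root site $A$ of dimension $a\le d$, together with $r$ groups of $m$ sites of dimension $d$. For each $\mathbf j\in[m]^r$, let $W_{\mathbf j}$ be a normalized witness on the root and the $r$ sites selected by $\mathbf j$. Let $\epsilon(a,r,m)$ be the least $\epsilon\ge0$ such that $\mathbb E_{\mathbf j}W_{\mathbf j}\ge-\epsilon$ for all such choices. Replacing $W_{\mathbf j}$ by $\mathbf 1-W_{\mathbf j}$ shows that also $\mathbb E_{\mathbf j}W_{\mathbf j}\le1+\epsilon(a,r,m)$.

This quantity is nonincreasing in $m$, by averaging over subsets of the groups. It is nondecreasing in $r$, since a witness may ignore a group. Moreover,
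$$\epsilon(a,0,m)=0,\qquad\epsilon(1,r,m)\le\epsilon(d,r-1,m), \tag{A1}$$
where the second relation follows by fixing one index and taking that site as the root.

**Lemma.** *Let $2\le a\le d$, $r\ge1$ and $m'\ge\ell\ge4d^2r$ be integers. If $\epsilon(a-1,r,m')$ and $\epsilon(d,r-1,m')$ are both at most $\epsilon\le1$, then*
$$\epsilon(a,r,m'+a^2\ell)\le\epsilon+18\,d^4r/\ell.$$

*Proof.* Take groups of size $m'+a^2\ell$, and add $\epsilon\mathbf 1$ to every $W_{\mathbf j}$. Put
$$H=\mathbb E_{\mathbf j}W_{\mathbf j},\qquad Y=\operatorname{tr}_AH,\qquad\eta=r/\ell,\qquad\beta=12d^2\eta.$$
By (A1), $Y\ge0$. Expand $H=\sum_{\mu=1}^{a^2}E_\mu\otimes h_\mu$ in an orthonormal Hermitian basis with $E_1=\mathbf 1/\sqrt a$, so that $Y=\sqrt a\,h_1$.

We first bound the error of subsampling. Fix the indices in $w\ge1$ of the groups, and let $G$ be the average of $W_{\mathbf j}$ over the other indices. Take the expectation of $G$ in pure states of the root and of $w-1$ of the fixed sites. The resulting operator lies between 0 and 3, as we see by using the last fixed site as a new root.

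By polarization, a Hermitian operator $Z$ on $\mathbb C^d\otimes\mathcal H$ satisfies $\|Z\|\le2d\max_u\|\langle u|Z|u\rangle\|$, where $u$ ranges over unit vectors. Hence $\|\langle e|G|e\rangle\|\le3(2d)^{w-1}$ for every unit vector $e$ of the root.

Let $g=\operatorname{tr}_A(E_\mu G)$. In an eigenbasis $\{e\}$ of $E_\mu$, Cauchy–Schwarz gives $g^2\le\sum_e\langle e|G|e\rangle^2$. Therefore
$$g^2\le3\operatorname{tr}_AG\quad(w=1),\qquad g^2\le9a\,(2d)^{2w-2}\quad(w\ge2).$$

Now let $U$ consist of a uniformly random subset of each group, chosen independently and of a common size at least $\ell$. Let $h_\mu(U)$ be the corresponding average over tuples inside $U$. Two independent draws from such a random subset have the following joint law: with some probability $\theta\le1/\ell$ they are one and the same uniform element, and otherwise they are independent and uniform.

It follows that $\mathbb E\,h_\mu(U)^2$ is the average of $g^2$ when each group has its index fixed with probability $\theta$. The term with no fixed index is at most $h_\mu^2$. Since $\mathbb E\,h_\mu(U)=h_\mu$ and $4d^2\eta\le1$,
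$$\mathbb E\,(h_\mu(U)-h_\mu)^2\ \le\ 3\eta Y+\frac{9a}{4d^2}\sum_{w\ge2}\frac{(4d^2\eta)^w}{w!}\ \le\ 3\eta\,(Y+a\beta). \tag{A2}$$

Let $\psi$ be a ground state of $H$, with $H\psi=-\lambda\psi$, and put $B=3\eta(\langle Y\rangle_\psi+a\beta)$. Randomly partition every group into a part $U_0$ of size $m'$ and parts $U_1,\dots,U_{a^2}$ of size $\ell$. A prime on an operator will denote its average over tuples in $U_0$.

Measure the observables $h_\mu(U_\mu)$, which have disjoint supports. Let $\omega$ be the conditional state of the root and $U_0$, and set
$$y=\langle Y'\rangle_\omega\ge0,\qquad v=\sum_\mu\operatorname{Var}_\omega(h_\mu').$$
Below, $\mathbb E$ averages over the partition and the outcomes. By (A2),
$$\mathbb E\operatorname{Var}_\omega(h_\mu')\le\mathbb E\big\langle(h'_\mu-h_\mu(U_\mu))^2\big\rangle_\psi\le4B. \tag{A3}$$

We next remove one dimension from the root. Let $X=\sum_\mu\langle h'_\mu\rangle_\omega E_\mu$. Let $P$ project onto a top eigenvector of $X$, with eigenvalue $\xi\ge y/a$. Put
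$$Q=\mathbf 1-P,\qquad\Delta=H'-X,\qquad\Gamma=P\Delta(Q+P/2).$$
The hypothesis on $\epsilon(a-1,r,m')$ gives $QH'Q\ge0$. Completing the square,
$$H'=QH'Q+\xi P+P\Gamma+\Gamma^\dagger P\ \ge\ -\beta-\frac{\Gamma^\dagger\Gamma}{\xi+\beta}.$$
Every $Z\ge0$ satisfies $Z\le a\,\mathbf 1\otimes\operatorname{tr}_AZ$. Also $\operatorname{tr}_A\Gamma^\dagger\Gamma\le\operatorname{tr}_A\Delta^2$, and the latter has expectation $v$ in $\omega$. Therefore
$$(y+a\beta)\big(\langle H'\rangle_\omega+\beta\big)\ge-a^2v.$$
We average this inequality, using (A3), $\mathbb Ey=\langle Y\rangle_\psi$ and $\mathbb E\langle H'\rangle_\omega=-\lambda$. The result is
$$(\lambda-\beta)\big(\langle Y\rangle_\psi+a\beta\big)\le4a^4B+\mathbb E\big[y\,(\langle H'\rangle_\omega+\lambda)\big]. \tag{A4}$$

To bound the last term, regard $y$ as an observable $\hat y$ on the measured sites. Since $H\psi=-\lambda\psi$ and $\mathbb EH'=H$, that term equals $\mathbb E\langle\psi|(\hat y-Y)(H'-H)|\psi\rangle$. By (A2) and (A3),
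$$\mathbb E\|(\hat y-Y')\psi\|^2\le4aB,\qquad\mathbb E\|(Y'-Y)\psi\|^2\le aB,\qquad\mathbb E\|(H'-H)\psi\|^2\le a^3B.$$
Cauchy–Schwarz bounds the term by $3a^2B\le a^4B$. So (A4) gives $\lambda\le\beta+15a^4\eta\le18d^4\eta$. ∎

Now assume $n\ge36d^8k^4$, and take $\ell=\lfloor n/(k^2d^3)\rfloor\ge n/(2k^2d^3)$. Start from groups of size $\ell$. Apply the lemma for $r=1,\dots,k-1$ in turn, and within each $r$ for $a=2,\dots,d$, using (A1) to begin each new $r$.

There are $(k-1)(d-1)$ applications. The accumulated error never exceeds
$$18\,d^5k^2/\ell\ \le\ 36\,d^8k^4/n\ \le\ 1,$$
so the hypotheses of the lemma hold throughout. The final groups have size at most $(k-1)d^3\ell$, so the root and all $k-1$ groups fit among the $n$ sites.

Finally, assign to each $k$-subset $S$ a normalized witness attaining $R(\rho_S)$, and place the root and the groups uniformly at random. Each tuple is then a uniformly random $k$-subset. Taking the expectation in $\rho$ and averaging over the placement proves (10). ∎
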